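# Tight Rates for Bandit First-Price Autobidding in Equilibrium Markets

Claude

*Autonomous unpublished manuscript*

## Abstract

An autobidder in repeated first-price auctions must learn how to maximize value under return-on-investment (ROI) and budget constraints. With win/loss feedback, and with i.i.d. values independent of i.i.d. competing bids, the optimal rate for regret and ROI violation is known to be $\widetilde\Theta(T^{2/3})$. We show that this barrier disappears when the competing bids come from optimizing rivals. Suppose that the rivals have independent private values and play a fixed equilibrium. They may be asymmetric and constrained, with arbitrary value distributions. Then a polynomial-time algorithm attains $\widetilde O(T^{3/5})$ regret and ROI violation against the best randomized strategy in hindsight, and never overspends. This holds for every budget of at least one, without smoothness or a feasibility margin. A matching lower bound holds under ROI alone and for budgets proportional to the horizon. We also determine the cost of relying on equilibrium. For every $K\in[T^{3/5},T^{2/3}]$, one algorithm guarantees $\widetilde O(K)$ in equilibrium markets and $\widetilde O(T/\sqrt K)$ for all competing-bid distributions. Under ROI alone, this tradeoff is optimal up to logarithmic factors.

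## 1 Introduction

Advertisers commonly hand their bidding to an algorithm, together with an ROI target and a budget. In a first-price auction, this algorithm has to discover how the chance of winning grows with the bid. Often its only evidence is whether its own bids won.

For this feedback, Aggarwal et al. (2025) and Li et al. (2025) obtained $\widetilde O(T^{3/4})$ regret. Anonymous (2026) improved the rate to $\widetilde O(T^{2/3})$ for independent values and competing bids, and proved a matching lower bound. That lower bound hides a small bargain in one of about $T^{1/3}$ bid intervals. The same idea underlies the $T^{2/3}$ barriers for posted prices and for unconstrained bidding (Kleinberg & Leighton, 2003; Balseiro et al., 2019).

These constructions let an adversary choose the competing-bid distribution. In an advertising market, however, that distribution is produced by other bidders, who are themselves looking for bargains. How hard is it to learn against bidders who optimize? We answer this question for rivals with independent private values who play a fixed, unknown equilibrium.

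**Our results.** Call a CDF $F$ *regular* if $1/F$ is convex where $F$ is positive. The competing-bid distributions of equilibrium markets are exactly the regular ones (Theorem 1). For regular $F$, our algorithm has $\widetilde O(T^{3/5})$ regret and ROI violation, uniformly over budgets $B\ge1$ (Theorem 2). The exponent is optimal under ROI alone and for proportional budgets, even against symmetric rivals (Theorem 3). It is also the optimal exponent for an unconstrained utility maximizer with changing values (Corollary 1).

A bidder may not know whether its rivals are in equilibrium. For every $K\in[T^{3/5},T^{2/3}]$, Theorem 4 gives a single algorithm with rate $\widetilde O(K)$ for regular $F$ and $\widetilde O(T/\sqrt K)$ for every $F$. Theorem 5 shows that this curve is optimal under ROI alone. One endpoint recovers the upper bounds of Anonymous (2026), without their factor $T/B$. The other combines $T^{3/5}$ in equilibrium with $T^{7/10}$ in the worst case.

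**Technique overview.** The constraint multipliers turn each auction into an unconstrained problem with one parameter, the price of money. For a fixed price, regularity permits square-root regret. The difficulty is that the price changes in every round. A regular CDF can have kinks, an atom and unbounded density, so we adapt the discretization to the instance.

Our algorithm partitions the prices. On each interval it alternates between two learners, one for each endpoint, and it splits the interval when their spending diverges. While their spending agrees, both learners perform well throughout the interval. When it diverges, the optimal payoff must curve near that interval. This payoff is convex in the price, so its total curvature is limited and only $\widetilde O(T^{1/5})$ splits occur. Summing square-root bounds over the intervals gives $T^{3/5}$.

Each learner also reports an upper bound on its optimal payoff. We update the multipliers with these bounds, which prevents large multipliers from amplifying learning errors. To protect against irregular markets, we audit the reported bounds using only the monotonicity of $F$.

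### 1.1 Related Work

**ROI-constrained autobidding.** We use the model, benchmark and violation measure of Anonymous (2026), which builds on Li et al. (2025). From that paper we also take the idea of analyzing the multipliers on optimistic predictions and passing to real outcomes afterwards. Its multiplier analysis already loses $T^{2/3}$, so we use a linearized update in the style of Cesa-Bianchi et al. (2007). Feng et al. (2023) treat truthful auctions. Hu et al. (2026) obtain $\widetilde O(T^{2/3})$ in a linear model with unknown values.

**Learning with regular distributions.** Our condition is the buyer-side form of Myerson regularity. Singla & Wang (2024) obtain $\widetilde O(\sqrt T)$ regret for posted pricing with a regular buyer, which corresponds to one fixed price of money. Our fixed-price learner adapts their half-concavity and trisection argument. Paes Leme et al. (2023a; 2023b) show that learning a regular CDF to accuracy $\varepsilon$ takes $\widetilde\Theta(\varepsilon^{-5/2})$ threshold queries, and our lower bound uses perturbations at their scale. Paying for those queries in an exploration phase would give $T^{5/7}$, which is worse than $T^{2/3}$. The exponent $3/5$ also arises for twice-smooth demand (Wang et al., 2021), an assumption that equilibrium bids need not satisfy.

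**Equilibrium bids.** Guerre et al. (2000) characterize symmetric equilibria by monotonicity of the bid-to-value map. The converse part of Theorem 1 is their construction. Jin & Lu (2022) develop these maps for asymmetric equilibria, including a pseudo bidder that represents many small bidders. We regard the quasi-linear case of Theorem 1 as implicit in this literature, and give a direct proof that also covers constrained value maximizers.

**The cost of adaptation.** Polynomial costs of adapting to unknown smoothness are known for continuum-armed bandits (Locatelli & Carpentier, 2018; Hadiji, 2019). Section 4 establishes such a tradeoff for regularity, under constraints.

## 2 Preliminaries

There are $T\ge2500$ rounds. In round $t$, the learner sees a value $v_t\in[0,1]$ and bids $b_t\in[0,1]$. It then observes only $X_t=\mathbf 1\{b_t\ge d_t\}$, where $d_t\in[0,1]$ is the competing bid. It receives $R_t=v_tX_t$ and pays $P_t=b_tX_t$. The values are i.i.d. from $H$, the competing bids are i.i.d. with CDF $F$, and the two sequences are independent. Both distributions are unknown. The notation $\widetilde O$ hides absolute constants and powers of $\log T$.

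**Constraints and offline benchmark.** The ROI target is normalized to one. The budget is $B\in[1,T]$, and $B=T$ is the ROI-only problem. The benchmark knows $F$ and all values, and chooses a bid distribution $\pi_t$ for each round:

$$
\mathrm{OPT}=\sup_{\pi}\Big\{\sum_t\mathbb E_{\pi_t}[v_tF(b)]\ :\ \sum_t\mathbb E_{\pi_t}[(b-v_t)F(b)]\le0,\quad\sum_t\mathbb E_{\pi_t}[bF(b)]\le B\Big\}.
$$

**Regret and constraint violation.** The learner must satisfy $\sum_tP_t\le B$ on every run. We measure

$$
\mathrm{Reg}_T=\mathbb E\Big[\mathrm{OPT}-\sum_tR_t\Big],\qquad
\mathrm{Viol}_T=\mathbb E\Big[\Big(\sum_t(P_t-R_t)\Big)_+\Big].
$$

**Equilibrium markets.** Consider a first-price auction among finitely many rivals with independent private types and independent randomization. There is a reserve price $b_0\in[0,1]$. Ties are resolved using only the bids and independent coins. A rival may abstain or bid any nonnegative amount. We assume that the bids actually submitted are at most one.

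Let $W_j(b)$ be rival $j$'s probability of winning with bid $b$. Call $b$ *efficient* for $j$ if no lottery over bids and abstention wins with probability $W_j(b)$ at an expected payment below $bW_j(b)$. The market is *in equilibrium* if every submitted bid is almost surely efficient.

Replacing an inefficient bid preserves a rival's expected value and lowers its expected payment. The definition therefore covers Bayes–Nash equilibria of quasi-linear bidders and of value maximizers, with or without ROI and budget constraints in expectation. For value maximizers, we use the convention that ties in value are broken toward lower spending.

Let $G_j(b)$ be the probability that rival $j$ abstains or bids at most $b$, and let $G_0(b)=\mathbf 1\{b\ge b_0\}$. Put

$$
F_{\rm all}=\prod_{j\ge0}G_j,\qquad F_{-i}=\prod_{j\ge0,\ j\ne i}G_j.
$$

The learner may enter the market and face $F=F_{\rm all}$. It may instead replace rival $i$ and face $F=F_{-i}$. In that case we require $G_i>0$ wherever $F_{-i}>0$, as holds whenever $i$ sometimes abstains. We call either $F$ an *equilibrium distribution*. Rivals draw fresh types in each round and do not change their strategies in response to the learner.

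## 3 Learning in an equilibrium market

We first identify the equilibrium distributions. We then describe the algorithm, analyze it, and show that its rate is optimal.

### 3.1 The competing-bid distribution

**Theorem 1.** *A CDF $F$ on $[0,1]$ is an equilibrium distribution if and only if it is regular, meaning that $1/F$ is convex on $\{b:F(b)>0\}$.*

Efficiency forces $1/F_{-j}$ to touch its convex envelope wherever rival $j$ bids. Multiplying the resulting inequalities over the rivals active at a bid gives local convexity of $1/F_{\rm all}$. The proof is in Appendix A.

Every log-concave CDF is regular, so our upper bounds also cover those distributions without reference to equilibrium. Independence among rivals is essential to Theorem 1: two rivals who share a random value and both bid it can generate any $F$.

### 3.2 The bidding algorithm

For a price of money $\rho\ge0$, define the payoff and its optimum by

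$$
y_\rho(b)=(1-\rho b)F(b),\qquad u(\rho)=\max_{b\in[0,1]}y_\rho(b).
$$

The function $u$ is convex and nonincreasing, with values in $[0,1]$. Since $F$ is upper semicontinuous, the maximum is attained in $[0,\min\{1,1/\rho\}]$. Set

$$
L=20\log T,\qquad\Lambda=400L^2,\qquad E_0=15\Lambda\sqrt L\,T^{3/5}.
$$

**Search at a fixed price.** The routine $\mathrm{Search}(\rho)$ keeps a *level* $U$, initially 2, which it lowers toward $u(\rho)$. To *test* a bid $b$, it submits $b$ repeatedly and tracks the average $\widehat g(b)$ of $U-(1-\rho b)X$ over these submissions. The test ends at the first sample size $n$ with $\widehat g(b)\ge20\sqrt{L/n}$. The routine repeats the following phase.

1. Set $[l,r]=[0,\min\{1,1/\rho\}]$.
2. Repeat $\lceil3\log T\rceil$ times: test $x=(2l+r)/3$ and $z=(l+2r)/3$. If $19\widehat g(z)>21\widehat g(x)$, set $r=z$. Otherwise set $l=x$.
3. Test $r$. With $\widehat g_{\min}$ the smallest test result of the phase, set $U\leftarrow(U-\widehat g_{\min}/2)_+$.

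**Paired search.** Cover $[1/T,T^3]$ by root intervals $[2^j,2^{j+1})$. Each current interval $[a,c)$ owns fresh copies of $\mathrm{Search}(a)$ and $\mathrm{Search}(c)$. On that interval, let $U(\rho)$ interpolate their current levels linearly.

When the price falls in $[a,c)$, one copy submits its next bid and receives the outcome. The copies take turns, starting with $\mathrm{Search}(a)$. After each completed pair of turns, say the $n$th, check whether

$$
\widehat D_n:=(c-a)\big[\text{spending of Search}(a)-\text{spending of Search}(c)\big]>4\Lambda\sqrt n.\tag{1}
$$

If so, replace the interval by its two halves.

**Multiplier updates.** A *bidding routine* receives a price $\rho_t\in[1/T,T^3]$. It returns a bid $b_t\le2/\rho_t$ and a *certificate* $C_t\in[0,3]$. Paired search is such a routine, with $C_t=U(\rho_t)$. Algorithm 1 supplies the prices.

> **Algorithm 1: Bidding under ROI and budget constraints**
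>
> Set $\eta=T^{-1/2}$, $\theta=\sqrt T/B$ and $\lambda_1=\mu_1=1$. In round $t$:
>
> 1. If less than $1/\theta$ of the budget remains, bid zero from now on.
> 2. Observe $v_t$. Set $\bar v_t=\max\{v_t,1/T\}$ and
> $$\rho_t=\frac{\lambda_t+\theta(\mu_t+2+2\lambda_t)}{(1+\lambda_t)\bar v_t}.$$
> 3. Obtain $(b_t,C_t)$ from the routine, submit $b_t$, and report $X_t$ to the routine.
> 4. Set $\widetilde R_t=\bar v_t(C_t+\rho_tP_t)+2\eta$ and update
> $$\lambda_{t+1}=\lambda_t\big(1+\eta(P_t-\widetilde R_t)\big),\qquad\mu_{t+1}=\mu_t\big(e^{\theta P_t}-\eta\big).$$

Here $\widetilde R_t$ is an optimistic version of the realized value. The term $2+2\lambda_t$ in the price keeps each payment small and offsets the second-order term of the budget update. This makes the guarantee uniform in $B$.

### 3.3 Regret and ROI violation analysis

**Theorem 2.** *For every regular $F$, every $H$ and every $B\in[1,T]$, Algorithm 1 with paired search runs in polynomial time, never exceeds the budget, and satisfies*

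$$
\mathrm{Reg}_T=O(T^{3/5}\log^{5/2}T),\qquad\mathrm{Viol}_T=O(T^{3/5}\log^{5/2}T).
$$

The proof uses one lemma for each layer of the algorithm. The first shows that a level stays above the optimum while remaining close, in total, to the payoffs earned.

**Lemma 1.** *Let $F$ be regular. With probability at least $1-T^{-10}$, the following holds for every copy of $\mathrm{Search}(\rho)$ used in the $T$ rounds. Its level always exceeds $u(\rho)$. For every $n$, its first $n$ bids $b_i$ and the levels $U_i$ at those bids satisfy $\sum_{i\le n}(U_i-y_\rho(b_i))\le\Lambda\sqrt n$.*

The second lemma extends this guarantee to changing prices.

**Lemma 2.** *Let $F$ be regular, and let prices in $[1/T,T^3]$ be chosen adaptively, each before that round's competing bid is drawn. With probability at least $1-2T^{-10}$, paired search keeps $U(\rho)\ge u(\rho)$ at all times and all such prices, and $\sum_t(C_t-y_{\rho_t}(b_t))\le E_0$.*

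More generally, call a routine *$(\alpha,E)$-accurate* for $F$, where $\alpha\in[0,1]$, if against any such prices it satisfies

$$
C_t\ge\alpha\,u(\rho_t)\ \text{ for all }t,\qquad\sum_t\big(C_t-y_{\rho_t}(b_t)\big)_+\le E\tag{2}
$$

with probability at least $1-T^{-2}$.

**Lemma 3.** *With any bidding routine, Algorithm 1 generates prices in $[1/T,T^3]$ and respects the budget. If the routine is $(\alpha,E)$-accurate for $F$, then*

$$
\mathrm{Reg}_T\le(1-\alpha)T+E+O(\sqrt T\log T),\qquad\mathrm{Viol}_T\le E+O(\sqrt T\log T).
$$

By Lemma 2, paired search is $(1,E_0)$-accurate for regular $F$, and Theorem 2 follows. Appendix B proves the three lemmas.

### 3.4 A lower bound in equilibrium

**Theorem 3.** *Fix $n\ge2$ and $\beta\in(0,1]$, and let $B=\beta T$. For every algorithm and all sufficiently large $T$, there is an instance with*

$$
\mathrm{Reg}_T+\mathrm{Viol}_T=\Omega(\beta T^{3/5})
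$$

*in which $F$ is the winning-bid distribution of a symmetric equilibrium of $n$ quasi-linear rivals. This holds even if $H$ is known.*

The instance has about $T^{1/5}$ values. Each value has its own small region of good bids, where the density of $F$ is slightly raised or lowered. The learner cannot determine most of these signs within the horizon.

**Corollary 1.** *Consider an unconstrained bidder with utility $(v_t-b_t)X_t$ and an arbitrary value sequence independent of the competing bids. Over regular $F$, its minimax regret against $\sum_t\max_b(v_t-b)F(b)$ is $\widetilde\Theta(T^{3/5})$.*

Both results are proved in Appendix C.

## 4 Adding a guarantee for arbitrary markets

If $F$ is irregular, paired search may overlook a good bid. A sufficiently thorough check of other bids prevents this, but it also costs something in regular markets.

**Theorem 4.** *For every $K\in[T^{3/5},T^{2/3}]$ and $B\in[1,T]$, there is a polynomial-time algorithm that never exceeds the budget and, for every $H$, satisfies*

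$$
\max\{\mathrm{Reg}_T,\mathrm{Viol}_T\}=
\begin{cases}\widetilde O(K)&\text{if }F\text{ is regular},\\[2pt]\widetilde O(T/\sqrt K)&\text{for every }F.\end{cases}
$$

We run Algorithm 1 with an audited routine. The audit checks certificates up to a multiplicative error, because an undetected additive error could be amplified by the ROI multiplier.

Put $\Delta=K^{-1/2}\le1/10$. Partition the grid $\{i/T^4:1\le i\le T^4\}$ into $O(L/\Delta)$ blocks of consecutive bids, so that the extreme bids $l\le r$ of each block satisfy $r\le(1+\Delta)l$.

A block is sampled in pairs, first at $l$ and then at $r$. After $n$ completed pairs, let $\widehat F_l,\widehat F_r$ be the two win frequencies, and define

$$
\omega=\frac{L}{\Delta\max\{n,1\}},\qquad Q=\min\Big\{1,\frac{\widehat F_r+\omega}{1-\Delta}\Big\},
$$

with $Q=1$ when $n=0$. A block with at least two bids is split as soon as a completed pair gives

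$$
\widehat F_r>(1+4\Delta)\widehat F_l+4\omega.\tag{3}
$$

Its two halves start with no samples.

> **Algorithm 2: Audited paired search**
>
> Given $\rho_t$, read $U_t=U(\rho_t)$ from paired search. Let $A_t$ be the maximum of $(1-\rho_tl)Q$ over the current blocks.
>
> 1. **Audit round.** If $A_t>(1+9\Delta)U_t$, or paired search has been retired, take the next sample of a maximizing block. Return that bid with $C_t=A_t+1/T$. Paired search is not advanced.
> 2. **Ordinary round.** Otherwise, let paired search take its turn. Return its bid with $C_t=U_t+1/T$.
> 3. Retire paired search if the sum of $U_s-(1-\rho_sb_s)X_s$ over the ordinary rounds so far exceeds $2E_0$.

In a regular market, the certificates of paired search are valid, so an audit occurs only at a block that is still poorly estimated. Such audits cost $\widetilde O(\Delta^{-2})$ in total. In any market, the certificates are valid up to a factor $1-9\Delta$, which costs $O(\Delta T)$. This balance cannot be improved.

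**Theorem 5.** *Let $B=T$ and $1\le K\le T/128000$. Suppose that an algorithm has $\mathrm{Reg}_T+\mathrm{Viol}_T\le K$ on every instance with regular $F$. Then on some instance it has $\mathrm{Reg}_T+\mathrm{Viol}_T=\Omega(T/\sqrt K)$.*

Appendix D proves both theorems.

## A Proof of the equilibrium characterization

Consider an equilibrium market. Let $\underline b=\inf\{b:F_{\rm all}(b)>0\}$ and $J=(\underline b,\infty)$. On $J$ we have $G_0=1$, every $G_j$ is positive, and

$$0<F_{-j}(b-)\le W_j(b)\le F_{-j}(b).$$

Let $S_j$ be the part of rival $j$'s bid support in $J$. Let $\phi_j$ be the greatest convex minorant of $1/W_j$ on $J$. It is continuous and equals one beyond $b=1$, so it is nonincreasing.

**Efficient bids are contact points.** Let $b\in J$ be efficient for $j$. Write $b=\alpha x+(1-\alpha)z$, with $x<b<z$ in $J$. Suppose that

$$\frac\alpha{W_j(x)}+\frac{1-\alpha}{W_j(z)}<\frac1{W_j(b)}.$$

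This inequality persists for some $\alpha'\in(\alpha,1)$. Bid $x$ with probability $\alpha'W_j(b)/W_j(x)$, bid $z$ with probability $(1-\alpha')W_j(b)/W_j(z)$, and otherwise abstain. This lottery wins with probability $W_j(b)$ and pays $W_j(b)(\alpha'x+(1-\alpha')z)<bW_j(b)$, a contradiction. Hence $\phi_j(b)=1/W_j(b)$.

Outside a countable set, $W_j=F_{-j}$. Right-continuity therefore gives $\phi_j\le1/F_{-j}\le1/W_j$ throughout $J$, and all three agree at efficient bids. Efficient bids are dense in $S_j$, and $1/F_{-j}$ is lower semicontinuous. Thus

$$
\phi_j\le1/F_{-j}\ \text{ on }J,\qquad\text{with equality on }S_j.\tag{4}
$$

**There are no atoms in $J$.** Suppose that rival $i$ has an atom at $b\in J$. For every other rival $j$, we have $1/F_{-j}(b-)>1/F_{-j}(b)\ge\phi_j(b)$. By (4), $S_j$ misses an interval immediately to the left of $b$. So $W_i=F_{-i}(b-)$ on such an interval.

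Efficiency of $b$ now forces $W_i(b)>F_{-i}(b-)$. Some other rival $j$ must therefore also have an atom at $b$. The bid is efficient for both, so $W_i(b)=F_{-i}(b)$ and $W_j(b)=F_{-j}(b)$. Each of them then wins almost surely when both bid $b$ and nobody bids more. This event has positive probability, a contradiction.

**Convexity.** The function $\psi=1/F_{\rm all}$ is now continuous on $J$. It suffices to show that at every $b\in J$,

$$
\liminf_{h\downarrow0}\frac{\psi(b+h)+\psi(b-h)-2\psi(b)}{h^2}\ge0.\tag{5}
$$

Indeed, (5) implies that $\psi(x)+\varepsilon x^2$ minus any affine function has no interior local maximum. Hence $\psi(x)+\varepsilon x^2$ is convex for every $\varepsilon>0$.

Let $S=\{j:b\in S_j\}$ and $k=|S|$. The factors $G_j$ with $j\notin S$ are constant near $b$. If $k=0$, then (5) is immediate. The case $k=1$ is impossible: the only active rival would have a constant positive win probability near $b$, and no bid there would be efficient.

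Let $k\ge2$. For $j\in S$, a supporting line of $\phi_j$ and (4) give $s_j\ge0$ such that

$$F_{-j}(b)/F_{-j}(b+h)\ge1-s_jh.$$

Near $b$, the product $\prod_{j\in S}F_{-j}$ is a constant multiple of $F_{\rm all}^{k-1}$. Put $\bar s=\sum_{j\in S}s_j/(k-1)$. For small $|h|$,

$$
\frac{\psi(b+h)}{\psi(b)}\ge\prod_{j\in S}(1-s_jh)^{1/(k-1)}
=1-\bar sh+\frac{h^2}{2(k-1)}\sum_{j\in S}s_j(\bar s-s_j)+O(|h|^3).\tag{6}
$$

If every $s_j\le\bar s$, this proves (5). Otherwise choose $j$ with $s_j>\bar s$. For small $h>0$, monotonicity of $G_j$ gives

$$\psi(b-h)/\psi(b)\ge F_{-j}(b)/F_{-j}(b-h)\ge1+s_jh.$$

Together with (6), this bounds the numerator in (5) below by $\psi(b)(s_j-\bar s)h-O(h^2)$. So (5) holds again.

The function $1/F_{-i}$ also satisfies (5). On $S_i$ this follows from (4), and elsewhere it is locally a constant multiple of $\psi$. Under our replacement condition, $F_{-i}$ and $F_{\rm all}$ are positive on the same set. Right-continuity extends convexity to $\underline b$ when needed. Both kinds of equilibrium distribution are therefore regular.

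**The converse.** Let $F$ be regular, with $\psi=1/F$ and lowest support point $\underline b$. Take two rivals and reserve price $\underline b$. Each rival independently draws $b$ from $F$. If $b=\underline b$, it has value zero and abstains. Otherwise it bids $b$ and has value

$$w(b)=b+\psi(b)/|\psi'_-(b)|.\tag{7}$$

The left derivative is negative whenever $F(b)<1$, which holds almost surely in this case. Each rival wins with probability $F(x)$ at bid $x$. The supporting line of $\psi$ at $b$ gives $(w(b)-x)F(x)\le1/|\psi'_-(b)|$, with equality at $x=b$. This is a quasi-linear equilibrium with $F_{-1}=F$, and it meets the replacement condition. ∎

## B Proof of the upper bound in equilibrium

Each concentration event below concerns bounded martingale differences starting at a stopping time. We take a union bound over at most $T$ starting rounds and $T$ sample sizes. Since $e^{-L}=T^{-20}$, each event fails with probability at most $T^{-10}$.

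### B.1 Search at a fixed price

*Proof of Lemma 1.* Write $y=y_\rho$. For $a<x<z$ in $[0,\min\{1,1/\rho\}]$ with $x=\alpha a+(1-\alpha)z$, we claim that

$$
y(x)\ge\alpha'y(a)+(1-\alpha')y(z)\quad\text{for some }\alpha'\in[\alpha,1].\tag{8}
$$

If $F(a)=0$, take $\alpha'=1$. Otherwise, convexity of $\psi=1/F$ gives

$$
y(x)=\frac{1-\rho x}{\psi(x)}\ge\frac{\alpha\psi(a)y(a)+(1-\alpha)\psi(z)y(z)}{\alpha\psi(a)+(1-\alpha)\psi(z)}.
$$

Since $\psi(a)\ge\psi(z)$, this proves (8).

Within a phase, let $g(b)=U-y(b)$. Let $b^*$ be an optimal bid in the initial interval, and put $g^*=g(b^*)$. Assume inductively that $g^*>0$. By Hoeffding's inequality, we may assume $|\widehat g-g|\le\sqrt{L/n}$ throughout every test. A test that ends after $n$ samples then satisfies

$$
0.95\,\widehat g\le g\le1.05\,\widehat g,\qquad g\ge19\sqrt{L/n}.\tag{9}
$$

A test that continues after $n$ samples has $g<21\sqrt{L/n}$. Every test therefore uses at most $1+441L/g^2$ bids. Since $g^*\le g\le2$, its gaps sum to at most $445L/g^*$.

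We next show that a completed phase tests a bid with $g\le\frac43g^*$. Suppose that $b^*\in[l,r]$ before a trisection step.

- If the step sets $r=z$, then (9) gives $y(z)<y(x)$. By (8), this rules out $b^*>z$, so $b^*$ is retained.
- If it sets $l=x$, then $g(z)\le(21/19)^2g(x)\le\frac54g(x)$. Should $b^*$ be discarded, apply (8) to $b^*<x<z$, where $\alpha\ge1/2$. This gives $g(x)\le(g^*+g(z))/2$, and hence $g(x)\le\frac43g^*$.

If $b^*$ survives every step, monotonicity of $F$ gives $g(r)\le g^*+\rho(r-l)\le g^*+1/T$. By (9), $g(r)\ge4/T$, so $g(r)\le\frac43g^*$.

It follows from (9) that the level update multiplies $g^*$ by a number in $[1/4,3/5]$. In particular, $g^*$ stays positive.

Suppose that the $n$th bid falls in phase $k$, and let $g_k^*$ be that phase's minimum gap. Then $g_k^*\ge n^{-1/2}$. For $k=1$ this holds because $g_1^*\ge1$. For $k>1$, apply (9) to the good test of the previous phase. Each phase has at most $0.35L$ tests, so the total gap is at most

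$$0.35L\cdot445L\sum_{i\le k}\frac1{g_i^*}\le0.35\cdot445\cdot2.5\,L^2\sqrt n\le\Lambda\sqrt n.\qquad∎$$

### B.2 Changing prices

*Proof of Lemma 2.* Work on the event of Lemma 1. Convexity of $u$ then gives $U(\rho)\ge u(\rho)$.

Fix an interval $I=[a,c)$ of length $h\le a$, and write $p(b)=bF(b)$. Let $b_i^a,b_i^c$ be the bids in its $i$th pair, and put

$$D_n=h\sum_{i\le n}\big(p(b_i^a)-p(b_i^c)\big).$$

Every bid on $I$ has $hb\le1$. By Azuma's inequality, we may assume $|\widehat D_n-D_n|\le\Lambda\sqrt n$ for all intervals and all $n$.

**The loss on one interval.** Let $U_i^a,U_i^c$ be the levels at the start of pair $i$. Levels never increase, and $y_\rho(b)$ is affine in $\rho$. So a round of this pair with bid $b$ has

$$C_t-y_{\rho_t}(b)\le[U_i^a-y_a(b)]+[U_i^c-y_c(b)],$$

because both brackets are nonnegative. Since $y_a-y_c=hp$, the two rounds together contribute at most

$$2[U_i^a-y_a(b_i^a)]+2[U_i^c-y_c(b_i^c)]+h\big(p(b_i^a)-p(b_i^c)\big).$$

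By Lemma 1, $n$ pairs contribute at most $4\Lambda\sqrt n+D_n$. Rule (1) ensures $\widehat D_n\le4\Lambda\sqrt n+1$, even at the last pair. An unfinished pair contributes at most 3. Thus an interval with $n_I$ completed pairs contributes at most

$$9\Lambda\sqrt{n_I}+4.\tag{10}$$

**A split certifies curvature.** For $x\ge h$, put $\delta(x)=u(x-h)-u(x)$. This function is nonnegative and nonincreasing. For every bid $b$,

$$
\begin{aligned}
hp(b)&=y_{a-h}(b)-y_a(b)\le\delta(a)+[u(a)-y_a(b)],\\
hp(b)&=y_c(b)-y_{c+h}(b)\ge\delta(a+2h)-[u(c)-y_c(b)].
\end{aligned}
$$

Let $\kappa(I)=\delta(a)-\delta(a+2h)\ge0$. Lemma 1 gives $D_n\le n\kappa(I)+2\Lambda\sqrt n$. At a split, $D_n>3\Lambda\sqrt n$. Therefore

$$\kappa(I)>\Lambda/\sqrt{n_I}\quad\text{for every split interval }I.\tag{11}$$

**Counting splits.** Consider the $2^k$ possible intervals at depth $k$ below a root $[A,2A)$, so that $h=2^{-k}A$. Telescoping and convexity give

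$$\sum_I\kappa(I)\le2\delta(A)\le\frac{2h}A\big(u(0)-u(A)\big)\le2^{1-k}.$$

At most $T^{1/5}$ intervals overall have $n_I>T^{4/5}$. By (11), every other split interval has $\kappa(I)>T^{-2/5}$. Below one root, the number of these is at most

$$\sum_{k\ge0}\min\{2^k,2^{1-k}T^{2/5}\}\le6T^{1/5}.$$

There are at most $7\log T$ roots, so at most $M=5LT^{1/5}$ intervals are ever created. Since $\sum_In_I\le T/2$, summing (10) gives at most $9\Lambda\sqrt{MT/2}+4M\le E_0$. ∎

### B.3 Multiplier control and realized outcomes

*Proof of Lemma 3.* Let $\tau$ be the number of rounds in which the routine is called. For $t\le\tau$, define

$$
m_t=\mu_t+2+2\lambda_t,\quad x_t=\theta P_t,\quad\Psi_t=\lambda_t/\eta+\mu_t,\quad s_t=(1+\lambda_t)\bar v_tC_t+\eta m_t.
$$

We have $0\le\widetilde R_t\le6$ and $\eta\le1/50$, so both multipliers stay positive and $s_t\ge0$.

**The potential.** Since $b_t\le2/\rho_t$, we have $x_t\le(2+2\lambda_t)/m_t$. Hence $x_t\le1$ and $\mu_tx_t\le2+2\lambda_t$. The first bound and the stopping rule give budget feasibility. The second, with $e^x\le1+x+x^2$ on $[0,1]$, gives $\mu_{t+1}-\mu_t\le m_tx_t-\eta\mu_t$. Substituting the definitions of $\rho_t$ and $\widetilde R_t$ yields

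$$
s_t=\widetilde R_t+\lambda_t(\widetilde R_t-P_t)-m_tx_t+\eta\mu_t\le\widetilde R_t+\Psi_t-\Psi_{t+1}.\tag{12}
$$

By induction, $\Psi_t\le\sqrt T+1+6(t-1)\le7T$ for $t\le\tau+1$. The same induction keeps prices admissible, because

$$1/T\le2\theta\le\rho_t\le T\big(1+\sqrt T(7T+2)\big)\le T^3.$$

**The constraints.** Take logarithms of the two updates. Use $e^x-\eta\ge e^x(1-\eta)$ for $x\ge0$, and $\log(1+z)\ge z-z^2$ for $|z|\le1/2$. Both multipliers are at most $7T$, so

$$
\sum_{t\le\tau}(P_t-\widetilde R_t)\le\sqrt T\big(\log(7T)+36\big),\qquad
\sum_{t\le\tau}x_t\le\eta\tau+1+\log(7T).\tag{13}
$$

If $\tau<T$, the stopping rule gives $\sum_{t\le\tau}x_t>\eta T-1$. On every run, therefore,

$$T-\tau\le\sqrt T\big(\log(7T)+2\big).\tag{14}$$

**The benchmark.** For fixed $\lambda,\mu\ge0$, put $m=\mu+2+2\lambda$ and $\bar v=\max\{v,1/T\}$, and define

$$f(v,\lambda,\mu)=\eta m+\max_b\big[(1+\lambda)\bar v-(\lambda+\theta m)b\big]F(b).$$

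Add the benchmark's ROI and budget slacks to its objective, with weights $\lambda$ and $\theta m$. Since $\theta B/T=\eta$ and $\bar v\ge v$, this gives $\mathrm{OPT}\le\sum_tf(v_t,\lambda,\mu)$. Consequently,

$$\mathbb E_{v\sim H}f(v,\lambda,\mu)\ge\nu:=\mathbb E[\mathrm{OPT}]/T,\qquad\nu\in[0,1].$$

Let $f_t=f(v_t,\lambda_t,\mu_t)=(1+\lambda_t)\bar v_tu(\rho_t)+\eta m_t$. The potential bound gives $f_t\le15\sqrt T$. On the event (2), $s_t\ge\alpha f_t$, and $s_t\ge0$ always. The multipliers and the event $\{t\le\tau\}$ are determined before $v_t$ is drawn. Hence

$$\mathbb E\sum_{t\le\tau}s_t\ge\alpha\nu\,\mathbb E\tau-15T^{3/2}\cdot T^{-2}.$$

Summing (12) and using (14), we obtain

$$\mathbb E\sum_{t\le\tau}\widetilde R_t\ge\mathbb E[\mathrm{OPT}]-(1-\alpha)T-O(\sqrt T\log T).\tag{15}$$

**Realized value.** We have the identity

$$
\widetilde R_t-R_t=(\bar v_t-v_t)X_t+2\eta+\bar v_t\big(C_t-y_{\rho_t}(b_t)\big)+\bar v_t(1-\rho_tb_t)\big(F(b_t)-X_t\big).
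$$

The last term is a martingale difference bounded by one, so its stopped sum has expected absolute value at most $\sqrt T$. The third term sums to at most $E$ on the event (2), and to at most $4T$ otherwise. Thus

$$\mathbb E\Big[\Big(\sum_{t\le\tau}(\widetilde R_t-R_t)\Big)_+\Big]\le E+O(\sqrt T).$$

Rounds after $\tau$ have zero payment and nonnegative value. Combining the last display with (15) bounds the regret, and combining it with (13) bounds the violation. ∎

## C Proof of the lower bound in equilibrium

Call $(2v-b)F(b)$ the *score* of bid $b$ at value $v$. It is the expected value plus the expected ROI surplus. Since $\mathrm{Viol}_T\ge\mathbb E\sum_t(P_t-R_t)$,

$$\mathrm{Reg}_T+\mathrm{Viol}_T\ge\mathbb E[\mathrm{OPT}]-\mathbb E\sum_t(2v_t-b_t)F(b_t).\tag{16}$$

*Proof of Theorem 3.* First let $\beta=1$.

**The instances.** Put $m=\lceil T^{1/5}\rceil$ and $h=1/(4m)$. Divide $[1/2,3/4]$ into $m$ cells of length $h$, and let $H$ be uniform on their midpoints $z_j$. Fix a smooth function $\varphi$ supported in $[-1/2,1/2]$, with $|\varphi(x)|\le|x|$ everywhere and $\varphi(x)=x$ for $|x|\le1/4$. For a small constant $\varepsilon\le1/8$, put $\gamma=\varepsilon h$. For $\sigma\in\{-1,1\}^m$, define

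$$F_\sigma(b)=b+\gamma h\sum_j\sigma_j\,\varphi\Big(\frac{b-z_j}h\Big).$$

We have $F_\sigma'=1+O(\varepsilon)$ and $F_\sigma''=O(\varepsilon)$. For small $\varepsilon$, this is a CDF with $F_\sigma F_\sigma''\le(F_\sigma')^2$, so it is log-concave.

Let each of $n$ rivals bid according to $F_\sigma^{1/n}$. Each then faces the log-concave, hence regular, CDF $F_\sigma^{(n-1)/n}$. Applying (7) to this CDF assigns values that make the bids a symmetric equilibrium.

**The learner's score.** For $v=z_j$, let $e(x)$ be the score of bid $v+x$ minus $v^2$. We have $|F_\sigma(v+x)-(v+x)|\le\gamma|x|$ for every bid. So for $|x|>h/4$, we get $e(x)\le-x^2+2\gamma|x|\le0$. For $|x|\le h/4$,

$$e(x)=\sigma_j\gamma vx-(1+\sigma_j\gamma)x^2.\tag{17}$$

In both cases,

$$e(x)\le\frac{\gamma^2v^2}{4(1-\gamma)}\mathbf 1\{\sigma_jx>0\}.$$

Let $\mathbb P_\sigma$ be the law of the transcript, and let $\sigma^j$ be $\sigma$ with coordinate $j$ flipped. The two CDFs differ only in cell $j$. There they lie in $[1/2,3/4]$ and differ by at most $\gamma h$. The bound $\mathrm{kl}(p\|q)\le(p-q)^2/(q(1-q))$ and the chain rule give

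$$\frac1m\sum_j\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^j})\le\frac{6\gamma^2h^2T}m\le\frac{24\varepsilon^2}{4^5}.$$

By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/50$.

Now draw $\sigma$ uniformly. The value $v_t$ is independent of $\sigma$ and of the past. Given $v_t=z_j$, the probability that $\sigma_j(b_t-v_t)>0$ is therefore at most $\frac12+\frac12\mathbb E_\sigma\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^j})$. The learner's expected score in each round is thus at most

$$\mathbb Ev^2+\frac{\gamma^2}{4(1-\gamma)}\Big(\frac{\mathbb Ev^2}2+\frac1{100}\Big).\tag{18}$$

**The benchmark.** When $v_t=z_j$, put $\xi_t=\sigma_j\gamma v_t/2$. Consider the bids $v_t+x_t$, where $x_t=\xi_t+s$ for a common shift $s$. Their ROI deficit is $\sum_tx_tF_\sigma(v_t+x_t)$. It is nonpositive at $s=-\gamma/2$ and nonnegative at $s=\gamma/2$, so it vanishes at some $s$ in between.

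For this $s$ we have $|x_t|\le\gamma\le h/4$, and the zero-deficit equation gives $|\sum_tv_t(\xi_t+s)|\le2\gamma^2T$. Hence

$$|s|\le2\Big|\frac1T\sum_tv_t\xi_t\Big|+4\gamma^2.$$

The signs are independent, and two different rounds share a cell with probability $1/m$. The average in this display therefore has second moment at most $\gamma^2(1/T+1/m)$, and $\mathbb Es^2=o(\gamma^2)$.

By (17), $e(x_t)\ge\xi_t^2-s^2-\gamma^3$. These bids have zero deficit, so their total value equals their total score. Thus

$$\mathbb E[\mathrm{OPT}]/T\ge\mathbb Ev^2+\tfrac14\gamma^2\,\mathbb Ev^2-o(\gamma^2).$$

Subtract (18) and use $\mathbb Ev^2\ge1/4$. For large $T$, (16) gives $\mathrm{Reg}_T+\mathrm{Viol}_T\ge\gamma^2T/40=\Omega(T^{3/5})$ on average over $\sigma$, and hence for some $\sigma$.

For general $\beta$, multiply all values and competing bids by $\beta$. The benchmark above then respects the budget. A learner's bid above $\beta$ gives the same feedback as the bid $\beta$, with a lower score. The same argument applies with all scores multiplied by $\beta$. ∎

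*Proof of Corollary 1.* If $v_t<1/T$, bid zero. Otherwise call paired search with $\rho_t=1/v_t$. The regret of such a round is $v_t(u(\rho_t)-y_{\rho_t}(b_t))$, so Lemma 2 gives the upper bound.

For the lower bound, halve the competing bids in the instances $F_\sigma$, which preserves regularity. The utility of bid $b/2$ is then half the score of $b$, and bids above $1/2$ are dominated. The comparison of scores above gives $\Omega(T^{3/5})$. ∎

## D Proofs for arbitrary markets

### D.1 The audited routine

*Proof of Theorem 4.* The first block has $\rho_tl\le1/T$ and $Q>0$, so $A_t>0$. An audited block therefore has $\rho_tl<1$, and its bids are at most $(1+\Delta)/\rho_t$. Thus Algorithm 2 is a bidding routine.

By Bernstein's inequality and $\sqrt{2FL/n}\le\Delta F+L/(2\Delta n)$, we may assume that all endpoint frequencies satisfy

$$|\widehat F-F|\le\Delta F+\omega.\tag{19}$$

By Azuma's inequality, we may also assume that the sum monitored in step 3 stays within $E_0$ of the corresponding sum of $U_s-y_{\rho_s}(b_s)$.

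**Validity for every $F$.** By (19), $Q\ge F(r)$ in every block. Rounding an optimal bid up to the grid loses at most $\rho_t/T^4\le1/T$. Hence $A_t\ge u(\rho_t)-1/T$. It follows that $C_t\ge u(\rho_t)$ in audit rounds, and $C_t\ge(1-9\Delta)u(\rho_t)$ in ordinary rounds.

**The number of blocks.** If (3) holds, then (19) gives

$$(1+\Delta)F(r)>(1+4\Delta)(1-\Delta)F(l)+(2-4\Delta)\omega.$$

Since $\Delta\le1/10$, this implies $F(r)>(1+\Delta)F(l)+\omega$. In particular, (3) never holds for a block with one bid.

As $\omega\ge1/T$, the function $F+1/T$ grows by a factor of at least $1+\Delta$ across every split block. Blocks of the same generation are disjoint, so each generation has $O(L/\Delta)$ splits. There are $O(L)$ generations, and hence $O(L^2/\Delta)$ blocks. A block is audited at most twice at each value of $n$. Writing $\omega_t$ for the value of $\omega$ at the audited block, we obtain

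$$\sum_{\text{audit rounds}}\omega_t=O(L^4/\Delta^2).\tag{20}$$

**The cost of an audit.** Every current block either has $n=0$ or fails (3). In both cases, (19) and $\Delta\le1/10$ give

$$Q\le(1+8\Delta)F(l)+8\omega.\tag{21}$$

For the audited block, $\rho_t(r-l)\le\Delta$, so $y_{\rho_t}(r)\ge y_{\rho_t}(l)-\Delta Q$. At either endpoint, therefore,

$$A_t-y_{\rho_t}(b_t)\le(1+\Delta)Q-F(l)\le10\big(\Delta F(l)+\omega_t\big).\tag{22}$$

**Regular $F$.** On the event of Lemma 2, the monitored sum never exceeds $2E_0$, so paired search is never retired. Also $U_t\ge u(\rho_t)$ in every round. An audit then requires

$$(1-\rho_tl)Q>(1+9\Delta)U_t\ge(1+9\Delta)(1-\rho_tl)F(l).$$

With (21), this gives $\Delta F(l)<8\omega_t$, so (22) is at most $90\omega_t$. By (20) and Lemma 2, the routine is $\big(1,\ E_0+O(L^4/\Delta^2)\big)$-accurate.

**Arbitrary $F$.** By (20) and (22), audit rounds contribute $O(\Delta T+L^4/\Delta^2)$ to the sum in (2). The monitored sum never exceeds $2E_0+3$. So the terms $C_t-y_{\rho_t}(b_t)$ of ordinary rounds sum to at most $3E_0+4$. Each term is at least $-9\Delta$, and their positive parts sum to at most $3E_0+4+9\Delta T$. The routine is therefore $\big(1-9\Delta,\ O(E_0+\Delta T+L^4/\Delta^2)\big)$-accurate.

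Finally, $T^{3/5}\le K=\Delta^{-2}\le\Delta T=T/\sqrt K$. Lemma 3 gives both claims. ∎

### D.2 Optimality of the tradeoff

*Proof of Theorem 5.* We tilt a constant-score distribution of the kind used by Anonymous (2026), so that searching for a hidden bargain becomes costly. Let every value be $3/4$, and put $\zeta=1/(20000\sqrt K)$. Define a regular CDF by

$$1/F_0(b)=3-2b+\zeta\,(3/4-b)_+.$$

The score of bid $b$ is

$$(3/2-b)F_0(b)=\tfrac12-\tfrac12\zeta\,(3/4-b)_+F_0(b).$$

On $[0,1/2]$ we have $F_0\in[1/4,1/2]$ and $F_0'\in[1/8,3/4]$. The score there falls short of $1/2$ by between $\zeta/32$ and $3\zeta/16$. Bidding the value is feasible and gives $\mathrm{OPT}\ge T/2$.

Place at least $1/(8\zeta)$ disjoint intervals of length $2\zeta$ in $[0,1/2]$. By (16) and the assumed guarantee, they receive at most $32K/\zeta$ bids in expectation under $F_0$. So for some interval $I=[d,d+2\zeta)$, the number $N$ of bids in $I$ satisfies $\mathbb E_0N\le256K$.

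Let $F_1$ equal $F_0(d+2\zeta)$ on $I$ and $F_0$ elsewhere. This is a CDF. It exceeds $F_0$ by at most $3\zeta/2$ on $I$, and by at least $\zeta/4$ at $d$. Under $F_1$, the score of any bid $b$ is at most $1/2+3\zeta\mathbf 1\{b\in I\}$, and the score of $d$ is at least $1/2+\zeta/16$.

The bid $d$ has ROI surplus in $(0,3/8]$. The bid 1 has deficit $1/4$ and score $1/2$. Their mixture with zero deficit gives $d$ a weight of at least $2/5$. Hence $\mathrm{OPT}\ge T(1/2+\zeta/40)$ under $F_1$.

Each bid in $I$ contributes at most $12\zeta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_1)$, and other bids contribute nothing. Pinsker's inequality bounds the total variation distance by $\sqrt{1536K}\,\zeta\le1/500$. Therefore

$$\mathbb E_1N\le256K+T/500\le T/250.$$

Under $F_1$, inequality (16) now gives

$$\mathrm{Reg}_T+\mathrm{Viol}_T\ge\zeta T\Big(\frac1{40}-\frac3{250}\Big)\ge\frac{\zeta T}{100}=\Omega(T/\sqrt K).\qquad∎$$
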